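\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[Free convolutions at finitely many points]{Convergence of free
additive convolutions at finitely many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For sums of free random variables in an infinitesimal triangular array,
we show that convergence of the distribution functions to that of the
standard semicircle law at the four points $\pm\sqrt{2},\pm2$ implies
weak convergence. No three points have this property, and no finite
set has the corresponding property for classical sums and the normal
law. A nondegenerate freely infinitely divisible limit can be recognized
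at finitely many points exactly when the measure in its L\'{e}vy-Hin\v{c}in
formula has finite support. We also find all the open intervals on
which convergence to the semicircle law can be tested. The answer shows
that the half-line theorem of Rossberg and Siegel fails for free convolution.
\end{abstract}

\maketitle

\section{Introduction}

The symbols $*$ and $\boxplus$ stand for the classical and the free
additive convolution of probability measures on $\R$. They describe
the addition of independent and of free random variables. The distribution
function of a measure $\mu$ is written $D_{\mu}(x)=\mu((-\infty,x])$.

Consider an array $\{\mu_{nk}:n\geq1,\,1\leq k\leq k_{n}\}$ of probability
measures which is \emph{infinitesimal}, in the sense that
$\max_{k}\mu_{nk}(\{|t|\geq\varepsilon\})\to0$ for each $\varepsilon>0$.
Together with real constants $c_{n}$, it gives rise to the sequences
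\begin{equation}
\mu_{n}=\mu_{n1}*\cdots*\mu_{nk_{n}}*\delta_{c_{n}},\qquad
\nu_{n}=\mu_{n1}\boxplus\cdots\boxplus\mu_{nk_{n}}\boxplus\delta_{c_{n}}.
\label{rows}
\end{equation}
Their possible weak limits are the infinitely divisible laws
$\nu_{*}^{\gamma,\sigma}$ and $\nu_{\boxplus}^{\gamma,\sigma}$, indexed
by a real number $\gamma$ and a finite positive measure $\sigma$
\cite{GK,BP2}. Moreover, $\mu_{n}\to\nu_{*}^{\gamma,\sigma}$ if and
only if $\nu_{n}\to\nu_{\boxplus}^{\gamma,\sigma}$. This is due to
Bercovici and Pata \cite{BP1} for identically distributed rows and
to Chistyakov and G\"{o}tze \cite{CG} in general. Bercovici and Wang
\cite{BW} gave a proof which avoids subordination.

Each side of this equivalence asks for the convergence of distribution
functions on a dense set, and one may wonder how small this set can
be made. Let $E\subset\R$ contain no atom of a law $\nu$. We say
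that $E$ \emph{$\boxplus$-determines} $\nu$ if, for every infinitesimal
array and all constants $c_{n}$, the relations
\[
\lim_{n\to\infty}D_{\nu_{n}}(x)=D_{\nu}(x),\qquad x\in E,
\]
imply that $\nu_{n}\to\nu$ weakly. No tightness or moment condition
is imposed. Replacing $\nu_{n}$ by $\mu_{n}$, we obtain the notion
of a \emph{$*$-determining} set.

The classical question goes back to Kolmogorov and Zolotarev. Rossberg
\cite{Ro} showed that an infinitely divisible distribution function
which is normal on a half-line is normal everywhere, and Ibragimov
\cite{Ib} extended this to a large class of laws. Rossberg and Siegel
\cite{RS} proved that every half-line $*$-determines the normal law.
In free probability, the closest result we know uses moments. Arizmendi
\cite{Ar} showed that, when $\sigma$ consists of $m$ atoms, convergence
of freely infinitely divisible laws to $\nu_{\boxplus}^{\gamma,\sigma}$
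follows from the convergence of $2m+2$ moments. Moments of these laws
translate directly into moments of $\sigma$. Values of the distribution
function admit no such translation, and we will see that the classical
and free answers are different for them.

Our first result, Theorem \ref{four}, shows that the set
$\{-2,-\sqrt{2},\sqrt{2},2\}$ $\boxplus$-determines the standard
semicircle law $\omega_{0}$, and that no set of three points does.
Four is also the least number for each free Poisson law of rate greater
than one. Thus the classical central limit theorem for an infinitesimal
array is equivalent to four numerical limits for its free convolutions.
By contrast, no finite set $*$-determines the normal law (Proposition
\ref{classical}).

Next, Theorem \ref{finite} states that $\nu_{\boxplus}^{\gamma,\sigma}$
has a finite $\boxplus$-determining set if and only if $\sigma$ is
nonzero and finitely supported. If $\sigma$ has $m$ atoms, at least
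$(m-2)/4$ points are needed.

Finally, Theorem \ref{intervals} states that an open interval, bounded
or not, $\boxplus$-determines $\omega_{0}$ if and only if it meets
$(-a_{*},a_{*})$, and that a finite subset then suffices. Here $a_{*}$,
which is numerically about $1.49$, is the least $a\in[-2,2)$ such that
\begin{equation}
\int_{-2}^{2}\frac{d\omega_{0}(t)}{(x-\max\{t,a\})^{2}}
\geq\frac{x}{\sqrt{x^{2}-4}}\qquad\text{for some }x>2.
\label{astar}
\end{equation}
In particular, the theorem of Rossberg and Siegel has no free analogue.
The reason is that, for a standard semicircular variable $S$, the
law of $\max\{S,a_{*}\}$ is $\boxplus$-infinitely divisible.

Section 2 recalls the boundary behavior of freely infinitely divisible
laws and derives the formulas we need for their distribution functions.
The results described above are proved in Section 3.

\section{Preliminaries}

Let $\C^{+}$ and $\C^{-}$ be the open upper and lower half-planes.
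For a finite positive measure $\mu$ put $G_{\mu}(z)=\int(z-t)^{-1}\,d\mu(t)$.
If $\mu$ is a probability measure, then $F_{\mu}=1/G_{\mu}$ satisfies
$\Im F_{\mu}(z)\geq\Im z$ on $\C^{+}$. The Voiculescu transform
$\phi_{\mu}(w)=F_{\mu}^{-1}(w)-w$ is defined on truncated cones
$\{|\Re w|<\alpha\Im w,\ \Im w>\beta\}$ with $\beta$ large. It is
$o(|w|)$ there, and it is additive under $\boxplus$. A law $\nu$
is $\boxplus$-infinitely divisible exactly when $\phi_{\nu}$ continues
analytically to $\C^{+}$ with $\Im\phi_{\nu}\leq0$. Equivalently,
\[
\phi_{\nu}(w)=\gamma+\int\frac{1+tw}{w-t}\,d\sigma(t),
\]
and this formula defines $\nu=\nu_{\boxplus}^{\gamma,\sigma}$. All
of this is in \cite{BV}. Weak convergence of such laws amounts to
convergence of $\gamma$ and weak convergence of $\sigma$ \cite{BT}.

With $\nu=\nu_{\boxplus}^{\gamma,\sigma}$ we associate
\[
d\rho_{\nu}(t)=(1+t^{2})\,d\sigma(t),\qquad H_{\nu}(w)=w+\phi_{\nu}(w),\qquad
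I_{\nu}(w)=\int\frac{d\rho_{\nu}(t)}{|w-t|^{2}}.
\]
The subscript is dropped when the law is clear from the context. We
have $\Im H(w)=(1-I(w))\Im w$. The integral defining $H$ converges
at nonreal points, and at real points where $I$ is finite. For two
such points,
\begin{equation}
H(w)-H(w')=(w-w')\left[1-\int\frac{d\rho(t)}{(w-t)(w'-t)}\right].
\label{diff}
\end{equation}
The next statement is taken from \cite[Section 2 and Proposition 5.1]{BWZ}.
It originates in work of Biane \cite{Bi}, Belinschi and Bercovici
\cite{BB}, and Huang.

\begin{prop}\label{boundary}
Let $\nu$ be $\boxplus$-infinitely divisible.
\begin{enumerate}
\item $F$ extends to a homeomorphism of $\C^{+}\cup\R$ onto
$\{w\in\C^{+}\cup\R:I(w)\leq1\}$, with inverse $H$. The function
$\Re F$ is an increasing homeomorphism of $\R$.
\item On $\{x\in\R:F(x)\neq0\}$ the law $\nu$ has the continuous density
$\Im F/(\pi|F|^{2})$. Where this density is positive it is real analytic,
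and $H'(F(x))\neq0$.
\item If $F(x)=0$, then $\nu(\{x\})=1-I(0)$.
\end{enumerate}
\end{prop}

If $I\leq1$ on a real interval, then $\rho$ vanishes on that interval,
because $\rho([u-\varepsilon,u+\varepsilon])\leq\varepsilon^{2}$ at
each of its points $u$. Hence $\rho$ vanishes on $F(J)$ whenever
$\nu$ vanishes on an open interval $J$. Likewise, if $\nu$ is supported
in $[a,b]$, then $F(a)$ and $F(b)$ are real and $\rho$ is concentrated
on $(F(a),F(b))$.

We now express $D_{\nu}$ in terms of $\phi_{\nu}$. For $w\in\C^{+}$
and $t\in\R$, set
\[
k(w,t)=\Im\left[\frac{1+t^{2}}{t^{2}}\log\left(1-\frac{t}{w}\right)+\frac{1}{tw}\right],
\]
where $\log(1-t/w)=\log(w-t)-\log w$, and the bracket is $-1/(2w^{2})$
at $t=0$. The derivative of the bracket in $w$ is $(1+tw)/(w^{2}(w-t))$.
The function $k$ is bounded when $w$ stays away from zero, and
$k(iy,t)\to0$ as $y\to\infty$. Therefore $\phi_{\nu}(w)/w^{2}$ has
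a primitive $\Psi_{\nu}$ on $\C^{+}$ with
\begin{equation}
\Im\Psi_{\nu}(w)=-\gamma\,\Im\frac{1}{w}+\int k(w,t)\,d\sigma(t),\qquad
\lim_{y\to\infty}\Im\Psi_{\nu}(iy)=0.
\label{psi}
\end{equation}
The following identity is a form of the familiar Legendre duality between
the logarithmic potential and the integrated $R$-transform.

\begin{lem}\label{cdf}
If $\nu$ is $\boxplus$-infinitely divisible and $x$ is not an atom
of $\nu$, then
\[
\pi(1-D_{\nu}(x))=\lim\Im\left[\frac{H(w)}{w}+\log w+\Psi_{\nu}(w)\right],
\]
where $w=F(x)+iy$ and $y\downarrow0$.
\end{lem}

\begin{proof}
For $w\in F(\C^{+})$, the expression under the limit equals
$\int\arg(H(w)-t)\,d\nu(t)$. Indeed, both are imaginary parts of analytic
functions with derivative $H'(w)/w$, and both tend to $\pi/2$ as
$w\to\infty$ along the imaginary axis. The points $F(x)+iy$ belong
to $F(\C^{+})$, so the lemma follows by bounded convergence.
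\end{proof}

\begin{lem}\label{linear}
Let $\nu$ be $\boxplus$-infinitely divisible, $x\in\R$, and
$w_{0}=F_{\nu}(x)\neq0$. Let $B$ be a disk centered at $w_{0}$, with
$0\notin B$, and with $B\subset\C^{+}$ if $w_{0}\notin\R$. Assume
that $\rho_{\nu}(B\cap\R)=0$ and $H_{\nu}'(w_{0})\neq0$. If $\varepsilon$
is small enough, and $\eta$ is a $\boxplus$-infinitely divisible law
with $\rho_{\eta}(B\cap\R)=0$ and $|\phi_{\eta}-\phi_{\nu}|\leq\varepsilon$
on $B$, then $\eta(\{x\})=0$ and
\[
\pi(D_{\nu}(x)-D_{\eta}(x))=\Im(\Psi_{\eta}-\Psi_{\nu})(w_{0})+O(\varepsilon^{2}).
\]
The constants do not depend on $\eta$.
\end{lem}

\begin{proof}
All the functions involved continue analytically from $\C^{+}$ to $B$.
By Rouch\'{e}'s theorem, the equation $H_{\eta}(w)=x$ has a unique
solution $w_{1}$ near $w_{0}$, and $w_{1}=w_{0}+O(\varepsilon)$.
If $w_{0}\in\C^{+}$, then $I_{\eta}(w_{1})=1$. If $w_{0}$ is real,
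then so is $w_{1}$, and $I_{\eta}(w_{1})=1-H_{\eta}'(w_{1})<1$. In
both cases $F_{\eta}(x)=w_{1}\neq0$. Put $A(w)=x/w+\log w+\Psi_{\nu}(w)$.
By Lemma \ref{cdf}, the quantity to be estimated is
\[
\Im\left[A(w_{1})-A(w_{0})+(\Psi_{\eta}-\Psi_{\nu})(w_{1})\right].
\]
It remains to note that $A'(w)=(H_{\nu}(w)-x)/w^{2}$ vanishes at $w_{0}$,
and that $(\Psi_{\eta}-\Psi_{\nu})'=O(\varepsilon)$ near $w_{0}$.
\end{proof}

Since tightness is not assumed, we must allow mass to escape. Call
a nondecreasing right continuous function $D$ a \emph{limit function}
if $D_{\nu_{n}}\to D$ at the continuity points of $D$, for some sequence
$\nu_{n}$ as in (\ref{rows}). By a diagonal argument, the class of
limit functions is closed under this mode of convergence. If $E$ does
not $\boxplus$-determine $\nu$, then Helly's theorem provides a limit
function $D$ such that
\begin{equation}
D\neq D_{\nu},\qquad D(x-)\leq D_{\nu}(x)\leq D(x)\quad\text{for }x\in E.
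\label{helly}
\end{equation}
In the other direction, $E$ fails to $\boxplus$-determine $\nu$ as
soon as $D_{\eta}=D_{\nu}$ on $E$ for some $\boxplus$-infinitely
divisible $\eta\neq\nu$. To see this, fill the $n$th row of the array
with $n$ copies of the $n$th convolution root of $\eta$. The same
remark applies to $*$.

The next lemma extends the free Hin\v{c}in theorem \cite{BP2} to limit
functions.

\begin{lem}\label{vague}
Every nonconstant limit function has the form
$D=\alpha+(1-\alpha-\beta)D_{\eta}$, where $\alpha,\beta\geq0$,
$\alpha+\beta<1$, and $\eta$ is $\boxplus$-infinitely divisible.
\end{lem}

\begin{proof}
Only the infinite divisibility of $\eta$ needs proof. With
$\lambda=1-\alpha-\beta$, we have $F_{\nu_{n}}\to F_{\eta}/\lambda$
on $\C^{+}$. By \cite{BP2} (see also \cite[Lemma 2.1]{BW}), on any
given truncated cone the function
$\phi_{\nu_{n}}=c_{n}+\sum_{k}\phi_{\mu_{nk}}$ is analytic, with nonpositive
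imaginary part, once $n$ is large. For large $n$ the measures $\nu_{n}$
give a fixed positive mass to a fixed bounded interval. Hence, for
some $c>0$,
\[
-\Im G_{\nu_{n}}(iy)\geq c/y\geq c\,|G_{\nu_{n}}(iy)|,\qquad y\geq1.
\]
The points $F_{\nu_{n}}(iy)$, $y\geq1$, thus lie in a fixed truncated
cone. By analytic continuation from large $y$, we obtain
$\phi_{\nu_{n}}(F_{\nu_{n}}(iy))=iy-F_{\nu_{n}}(iy)$ for all $y\geq1$.
By Montel's theorem, a subsequence of $\phi_{\nu_{n}}$ converges on
$\C^{+}$ to an analytic function $\phi$ with $\Im\phi\leq0$ and
$\phi(F_{\eta}(iy)/\lambda)=iy-F_{\eta}(iy)/\lambda$. It follows that
\[
\phi_{\eta}(w)=(\lambda^{-1}-1)w+\phi(w/\lambda).
\]
Insert here the Nevanlinna representation of $\phi(w/\lambda)$. The
linear terms cancel because $\phi_{\eta}(iy)=o(y)$, and what is left
is a free L\'{e}vy-Hin\v{c}in formula.
\end{proof}

We will also use twice a standard consequence of Brouwer's theorem.
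If a $C^{1}$ map $T$ has surjective derivative at $p$, then every
continuous map which is uniformly close enough to $T$ on a given
neighborhood of $p$ takes the value $T(p)$.

\section{Proof of the Main Results}

For $-1<s<1$, let $\omega_{s}$ be the law with Voiculescu transform
$s+1/(w+s)$. Then $\rho_{\omega_{s}}=\delta_{-s}$, the support of
$\omega_{s}$ is $[-2,2]$, and on that interval
\[
F_{\omega_{s}}(x)=\frac{x}{2}-s+\frac{i}{2}\sqrt{4-x^{2}},\qquad
f_{s}(x):=\frac{d\omega_{s}}{dx}=\frac{\sqrt{4-x^{2}}}{2\pi(1-sx+s^{2})}.
\]
There is no atom, since $I_{\omega_{s}}(0)=s^{-2}>1$. The law $\omega_{0}$
is the standard semicircle law. For $s\neq0$, $\omega_{s}$ is an affine
image of the free Poisson law of rate $s^{-2}$.

Part (1) of the following lemma is a variant of the Lipschitz estimate
for $H$ in \cite{Bi,BB}.

\begin{lem}\label{geometry}
Let $\nu$ be $\boxplus$-infinitely divisible and supported in $[a,b]$,
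where $a<b$. Then
\begin{enumerate}
\item $\Re F(x)-x/2$ is nondecreasing on $\R$;
\item $4(\Im F(x))^{2}\leq(b-x)(x-a)$ for $a\leq x\leq b$;
\item $16\rho(\R)\leq(b-a)^{2}$.
\end{enumerate}
\end{lem}

\begin{proof}
By (\ref{diff}) and the Schwarz inequality, for real $x\neq x'$ the
number $(x-x')/(F(x)-F(x'))$ lies in the disk $|\zeta-1|\leq1$. Its
reciprocal has real part at least $1/2$, which proves (1).

Put $q=F(a)$ and $p=F(b)$, so that $\rho$ is concentrated on $(q,p)$.
To prove (2), we may assume that $w=F(x)\in\C^{+}$. Then
$d\kappa(t)=|w-t|^{-2}d\rho(t)$ is a probability measure, and (\ref{diff})
gives
\[
b-x=(p-w)\int\left[1-\frac{\overline{w}-t}{p-t}\right]d\kappa(t)
=|p-w|^{2}\int\frac{d\kappa(t)}{p-t}.
\]
Similarly, $x-a=|q-w|^{2}\int(t-q)^{-1}d\kappa(t)$. Since
$(p-t)(t-q)\leq(p-q)^{2}/4$, the Schwarz inequality yields
\[
(b-x)(x-a)\geq\frac{4|p-w|^{2}|q-w|^{2}}{(p-q)^{2}}\geq4(\Im w)^{2}.
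\]
The last step uses $|\Im[(p-w)(q-\overline{w})]|=(p-q)\Im w$. Finally,
\[
b-a=(p-q)\left[1+\int\frac{d\rho(t)}{(p-t)(t-q)}\right]
\geq p-q+\frac{4\rho(\R)}{p-q}\geq4\sqrt{\rho(\R)}.\qedhere
\]
\end{proof}

\begin{lem}\label{three}
Given $-1<s<1$ and $-2\leq x_{1}<x_{2}<x_{3}\leq2$, there is a
$\boxplus$-infinitely divisible law $\nu\neq\omega_{s}$ with
$D_{\nu}(x_{j})=D_{\omega_{s}}(x_{j})$ for $j=1,2,3$.
\end{lem}

\begin{proof}
For a compactly supported law $\mu$ and $0\leq y\leq1$, let $Q_{\mu}(y)$
be the least point $x$ in the support of $\mu$ with $D_{\mu}(x)\geq y$.
Free convolution commutes with translations and preserves the stochastic
order \cite[Section 4]{BV}. Hence, in the supremum norm,
\begin{equation}
\|Q_{\mu\boxplus\eta}-Q_{\mu'\boxplus\eta'}\|
\leq\|Q_{\mu}-Q_{\mu'}\|+\|Q_{\eta}-Q_{\eta'}\|.
\label{quantile}
\end{equation}
Put $y_{j}=D_{\omega_{s}}(x_{j})$. For $p=(u,v,r)$ near $p_{0}=(0,1,s)$,
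let $\mu_{p}$ be the image of $\omega_{r}$ under $x\mapsto u+vx$,
and set $T(p)=(Q_{\mu_{p}}(y_{j}))_{j=1}^{3}$. The map $T$ is smooth.
The columns of its derivative at $p_{0}$ are $(1)$, $(x_{j})$ and
$(g_{j})$, where $g_{j}=-\partial_{s}D_{\omega_{s}}(x_{j})/f_{s}(x_{j})$
if $|x_{j}|<2$, and $g_{j}=0$ otherwise.

Suppose that this derivative is singular, so that $g_{j}=\ell(x_{j})$
for an affine function $\ell$. The function
$A=\partial_{s}D_{\omega_{s}}+\ell f_{s}$ vanishes at $\pm2$ and at
each $x_{j}$. Writing $d=1-sx+s^{2}$, we find
\[
2\pi d^{2}\sqrt{4-x^{2}}\,A'(x)=(4-x^{2})(x-2s+\ell'd+s\ell)-x\ell d.
\]
The right side is a polynomial of degree at most three. If $i$ of
the points $x_{j}$ lie in $(-2,2)$, it has $i+1$ zeros there by Rolle's
theorem. It also vanishes at the other $3-i$ points $x_{j}$, and
so it is identically zero. Evaluation at $\pm2$ gives $\ell=0$, and
then $(4-x^{2})(x-2s)\equiv0$, which is absurd.

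Now take a $\boxplus$-infinitely divisible law $\eta$, supported in
$[-\varepsilon,\varepsilon]$, for which $\rho_{\eta}$ has two atoms.
By (\ref{quantile}), the map $p\mapsto(Q_{\mu_{p}\boxplus\eta}(y_{j}))_{j}$
is continuous and within $\varepsilon$ of $T$ in each coordinate.
For small $\varepsilon$ it takes the value $(x_{j})_{j}$ at some $p$
near $p_{0}$. The law $\nu=\mu_{p}\boxplus\eta$ has no atom, because
$I_{\nu}(0)\geq I_{\mu_{p}}(0)>1$. Thus $D_{\nu}(x_{j})=y_{j}$. Also
$\nu\neq\omega_{s}$, because $\rho_{\nu}$ has at least two atoms.
\end{proof}

\begin{thm}\label{four}
Let $-1<s<1$, and let $-2<b_{-}<b_{+}<2$ satisfy
\[
2s-b_{-}\geq\sqrt{4-b_{-}^{2}},\qquad b_{+}-2s\geq\sqrt{4-b_{+}^{2}}.
\]
Then $\{-2,b_{-},b_{+},2\}$ $\boxplus$-determines $\omega_{s}$. In
particular, $\{\pm\sqrt{2},\pm2\}$ $\boxplus$-determines $\omega_{0}$.
No set with fewer than four points $\boxplus$-determines $\omega_{s}$.
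\end{thm}

\begin{proof}
Put $J_{-}=[-2,b_{-}]$ and $J_{+}=[b_{+},2]$. If the first assertion
fails, then (\ref{helly}) and Lemma \ref{vague} give a $\boxplus$-infinitely
divisible law $\nu\neq\omega_{s}$, supported in $[-2,2]$, with
$\nu(J_{\pm})\geq\omega_{s}(J_{\pm})$. Write $F_{\nu}=u+iv$ and
$F_{\omega_{s}}=u_{0}+iv_{0}$ on $[-2,2]$. The convex function $u_{0}-v_{0}$
is negative at $-2$ and nonnegative at $b_{+}$. Hence $u_{0}\geq v_{0}$
and $u_{0}>0$ on $J_{+}$. In the same way, $u_{0}\leq-v_{0}$ and $u_{0}<0$
on $J_{-}$.

By Lemma \ref{geometry}, $v\leq v_{0}$ and $u-u_{0}$ is nondecreasing.
So either $u\geq u_{0}$ on $J_{+}$, or $u\leq u_{0}$ on $J_{-}$. Let
$J$ be an interval for which the relevant inequality holds. On $J$
the function $F_{\nu}$ has no zero, and $|u|\geq|u_{0}|\geq v_{0}\geq v$.
Since $y/(u_{0}^{2}+y^{2})$ is strictly increasing for $0\leq y\leq|u_{0}|$,
\[
\frac{v}{u^{2}+v^{2}}\leq\frac{v}{u_{0}^{2}+v^{2}}
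\leq\frac{v_{0}}{u_{0}^{2}+v_{0}^{2}}\qquad\text{on }J.
\]
The outer terms are $\pi$ times the densities of $\nu$ and $\omega_{s}$.
As $\nu(J)\geq\omega_{s}(J)$, both inequalities are equalities, and
this forces $F_{\nu}=F_{\omega_{s}}$ on $J$. Then $H_{\nu}=H_{\omega_{s}}$
on an arc in $\C^{+}$, so $\nu=\omega_{s}$, a contradiction.

For the last assertion, replace any test point outside $[-2,2]$ by
the nearer endpoint, add points until there are three, and apply Lemma
\ref{three}.
\end{proof}

The conditions on $b_{\pm}$ hold whenever these points are close enough
to $\pm2$, so the least size of a determining set is four for every
$s$. We turn now to a general limit law, beginning with a lower bound.

\begin{lem}\label{many}
Let $\nu=\nu_{\boxplus}^{\gamma,\sigma}$, and let $x_{1},\dots,x_{N}$,
$N\geq1$, be distinct points which are not atoms of $\nu$. If the
support of $\sigma$ has at least $4N+3$ points, then there is a
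$\boxplus$-infinitely divisible law $\eta\neq\nu$ with
$D_{\eta}(x_{j})=D_{\nu}(x_{j})$ for all $j$.
\end{lem}

\begin{proof}
Suppose that $N_{1}$ of the points $w_{j}=F(x_{j})$ are in $\C^{+}$
and $N_{2}$ are real. The real ones are not atoms of $\sigma$, since
$I(w_{j})\leq1$. We can therefore choose $M=4N+2$ disjoint compact
intervals $J_{i}$ of positive $\sigma$-measure, which avoid $0$ and
all the $w_{j}$. For $\theta\in\R^{M}$ put
\[
d\tau_{\theta}(t)=\sum_{i=1}^{M}\theta_{i}1_{J_{i}}(t)\frac{d\rho(t)}{t^{2}}.
\]
When $\max|\theta_{i}|<1$, the function
$\phi_{\nu}(w)+\int tw(w-t)^{-1}d\tau_{\theta}(t)$ is the Voiculescu
transform of a $\boxplus$-infinitely divisible law $\eta_{\theta}$, and
\[
d\rho_{\eta_{\theta}}=d\rho+t^{2}d\tau_{\theta},\qquad
\Im(\Psi_{\eta_{\theta}}-\Psi_{\nu})(w)=\int[\arg(w-t)-\arg w]\,d\tau_{\theta}(t).
\]
The point $0$ and the real $w_{j}$ divide $\R$ into at most $N_{2}+2$
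open intervals. Let $V$ be spanned by the indicators of these intervals,
and by $(t-w_{j})^{-1}$ and $(t-w_{j})^{-2}$ for real $w_{j}$. Let
$\Theta$ be the space of those $\theta$ for which $\tau_{\theta}$
annihilates $V$. Then $\dim\Theta\geq M-3N_{2}-2>N_{1}$.

Let $\theta\in\Theta$ be small and let $w_{j}$ be real. The functions
$tw_{j}/(w_{j}-t)$ and $t^{2}/(w_{j}-t)^{2}$ belong to $V$. Hence
$H_{\eta_{\theta}}(w_{j})=x_{j}$ and $I_{\eta_{\theta}}(w_{j})=I_{\nu}(w_{j})$.
By Proposition \ref{boundary}, $F_{\eta_{\theta}}(x_{j})=w_{j}$ and
$\eta_{\theta}(\{x_{j}\})=0$. Lemma \ref{cdf} shows that
$\pi(D_{\nu}(x_{j})-D_{\eta_{\theta}}(x_{j}))$ is the limit of
\[
\int\left[\Im\frac{t}{w-t}+\arg(w-t)-\arg w\right]d\tau_{\theta}(t)
\]
as $w\to w_{j}$ vertically. The integrand converges to an element of
$V$, uniformly on each $J_{i}$, so this limit is zero.

For the nonreal $w_{j}$, Lemma \ref{cdf} and the implicit function
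theorem show that the numbers $\pi(D_{\nu}(x_{j})-D_{\eta_{\theta}}(x_{j}))$
define a smooth map from a neighborhood of $0$ in $\Theta$ to $\R^{N_{1}}$.
By Lemma \ref{linear}, its derivative at $0$ is
$\theta\mapsto(\int\arg(w_{j}-t)\,d\tau_{\theta}(t))_{j}$. Suppose that
this derivative is not onto. Then some function
\[
f(t)=\sum_{w_{j}\notin\R}\ell_{j}\arg(w_{j}-t)+g(t),
\]
with $g\in V$ and real $\ell_{j}$ not all zero, is annihilated by
$\tau_{\theta}$ for every $\theta\in\R^{M}$. Thus $f$ has a zero in
each $J_{i}$. On the other hand, $f'$ is a rational function, and it
is nonzero because it has a nonreal pole. Its denominator has degree
at most $2N_{1}+3N_{2}$, and it is $O(t^{-2})$ at infinity. By Rolle's
theorem, $f$ has at most $(2N_{1}+3N_{2}-2)+(N_{2}+2)<M$ zeros. This
contradiction shows that our map is a submersion at $0$. Since
$\dim\Theta>N_{1}$, it vanishes at some small $\theta\neq0$, and we
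take $\eta=\eta_{\theta}$.
\end{proof}

\begin{thm}\label{finite}
For $\nu=\nu_{\boxplus}^{\gamma,\sigma}$, the following are equivalent:
\begin{enumerate}
\item some finite set $\boxplus$-determines $\nu$;
\item $\sigma$ is nonzero and has finite support.
\end{enumerate}
If $\sigma$ has $m$ atoms, every such set has at least $(m-2)/4$ points.
\end{thm}

\begin{proof}
If $\sigma=0$, then $\nu$ is a point mass, and a small translation
does not change $D_{\nu}$ at finitely many continuity points. Lemma
\ref{many} now gives the implication from (1) to (2), as well as the
last assertion.

Assume that $\sigma$ has support $\{t_{1},\dots,t_{m}\}$, $m\geq1$,
and that (1) fails. The function $H=H_{\nu}$ is rational of degree
$m+1$, and $\nu$ has compact support. Choose a dense sequence
$x_{1},x_{2},\dots$ of continuity points with $D_{\nu}(x_{1})=0$ and
$D_{\nu}(x_{2})=1$. If $\nu$ has no atom, let $x_{1}$ and $x_{2}$ be
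the extreme points of its support. By (\ref{helly}) and Lemma \ref{vague},
for $n\geq2$ there are $\boxplus$-infinitely divisible laws
$\eta_{n}\neq\nu$ with
\begin{equation}
D_{\eta_{n}}(x_{j}-)\leq D_{\nu}(x_{j})\leq D_{\eta_{n}}(x_{j}),\qquad j\leq n.
\label{match}
\end{equation}
They are supported in $[x_{1},x_{2}]$ and converge weakly to $\nu$.
The support condition gives $|F_{\eta_{n}}(x_{j})|\leq x_{2}-x_{1}$
for $j=1,2$. Hence the measures $\rho_{n}=\rho_{\eta_{n}}$ are carried
by one compact interval.

We first extract the direction from which $\eta_{n}$ approaches $\nu$.
As is usual in truncated moment problems, consider
$P(t)=\prod_{i}(t-t_{i})^{2}$. We have
\[
P(w)[\phi_{\eta_{n}}(w)-\phi_{\nu}(w)]=R_{n}(w)+\int\frac{P(t)}{w-t}\,d\rho_{n}(t),
\]
where $R_{n}$ is a real polynomial of degree at most $2m$. Fix a norm
on such polynomials, and put $\varepsilon_{n}=\|R_{n}\|+\int P\,d\rho_{n}$.
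Then $0<\varepsilon_{n}\to0$. Along a subsequence, $R_{n}/\varepsilon_{n}\to R$
and $P\,d\rho_{n}/\varepsilon_{n}\to d\tau$ weakly, where $\tau\geq0$
has compact support and $\|R\|+\tau(\R)=1$. Consequently,
\begin{equation}
\frac{\phi_{\eta_{n}}-\phi_{\nu}}{\varepsilon_{n}}\longrightarrow
\chi=\frac{R+G_{\tau}}{P}\not\equiv0,
\label{chi}
\end{equation}
locally uniformly on $\C^{+}$ and uniformly near infinity. Let $X$
be the primitive of $\chi(w)/w^{2}$ on $\C^{+}$ which vanishes at infinity.
Then $\varepsilon_{n}^{-1}\Im(\Psi_{\eta_{n}}-\Psi_{\nu})\to\Im X$.

Write $F=F_{\nu}$, and let $\Sigma$ be the finite set of real $x$ for
which $F(x)=0$ or $H'(F(x))=0$. We claim that, for $x\in\R\setminus\Sigma$,
there is a disk about $F(x)$ on which $\rho_{\nu}$ and, for large $n$,
$\rho_{n}$ vanish. Only the case of real $F(x)$ needs proof. Then
$I_{\nu}(F(x))<1$, so $\nu$ vanishes on some interval $(x_{j},x_{l})$
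containing $x$. By (\ref{match}), so does $\eta_{n}$ for large $n$.
Near $x$ we have $G_{\eta_{n}}\to G_{\nu}\neq0$, and therefore
$F_{\eta_{n}}\to F$. Thus $F_{\eta_{n}}((x_{j},x_{l}))$ contains a fixed
real neighborhood of $F(x)$, and $\rho_{n}$ vanishes there. This proves
the claim.

On a smaller disk the convergence in (\ref{chi}) is uniform, and $X$
continues analytically to that disk. Lemma \ref{linear} and (\ref{match})
give $\Im X(F(x_{j}))=0$ whenever $x_{j}\notin\Sigma$. By continuity,
$Z=X\circ F$ is real on $\R\setminus\Sigma$. It extends by reflection
to an analytic function on $\C\setminus\Sigma$, which vanishes at infinity.

By (\ref{chi}) and the inequality $\Im F(z)\geq\Im z$, we have
$|Z(z)|\leq C|\Im z|^{-p}$ near $\Sigma$, with $p=2m+3$. For $x\in\Sigma$,
average the subharmonic function $|Z|^{1/(2p)}$ over the disk with center
$z$ and radius $|z-x|/2$. This gives $|Z(z)|\leq C'|z-x|^{-p}$ near
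$x$. Hence $Z$ is rational, and so are $X=Z\circ H$, $\chi$ and $G_{\tau}$.

The poles of $G_{\tau}$ are simple, so $X'=\chi/w^{2}$ has at most simple
poles outside $\{0,t_{1},\dots,t_{m}\}$. Being a derivative, it has
no poles there at all. Also $X(t_{i})=X(\infty)=Z(\infty)=0$. Since
$X$ is not constant, $0$ is its only pole, $0$ is not one of the $t_{i}$,
and the order of this pole is at most two. Therefore
\[
(m+1)\deg Z=\deg X\leq2.
\]
It follows that $m=1$ and, for some real $x_{0}$ and $c\neq0$,
\[
Z(z)=\frac{c}{z-x_{0}},\qquad H(w)=x_{0}+\frac{w^{2}}{w-t_{1}},\qquad
\chi(w)=-c+\frac{2ct_{1}}{w}.
\]
The residue $2ct_{1}=\tau(\{0\})/P(0)$ is positive. Comparing the
coefficients of $1/w$ at infinity in (\ref{chi}), we see that
$\rho_{n}(\R)>\rho_{\nu}(\R)=t_{1}^{2}$ for large $n$. But $I_{\nu}(0)=1$,
so $\nu$ has no atom, and its support has endpoints $H(0)$ and $H(2t_{1})$.
Thus $x_{2}-x_{1}=4|t_{1}|$, and Lemma \ref{geometry}(3) gives
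$\rho_{n}(\R)\leq t_{1}^{2}$. This contradiction completes the proof.
\end{proof}

The determining sets found so far reach both ends of the support. For
the semicircle law we now decide when the test points may be confined
to an interval. For $-2\leq a<2$ and $z\neq a$, define
\[
\Xi_{a}(z)=1+\int\frac{1+1_{\{t\leq a\}}}{|z-t|^{2}}\,d\omega_{0}(t)
-\frac{D_{\omega_{0}}(a)}{|z-a|^{2}}.
\]
This function is lower semicontinuous. It equals $+\infty$ on $(a,2]$,
and it is positive for $|z-a|\geq1$. For $x>2$,
\[
\Xi_{a}(x)=\frac{x}{\sqrt{x^{2}-4}}-\int\frac{d\omega_{0}(t)}{(x-\max\{t,a\})^{2}}.
\]
The pairs $(a,x)\in[-2,8/5]\times(2,\infty)$ with $\Xi_{a}(x)\leq0$ form
a compact set. It contains $(8/5,21/10)$, because $D_{\omega_{0}}(8/5)>9/10$.
Hence the number $a_{*}$ in (\ref{astar}) exists, and $1<a_{*}\leq8/5$.

If a finite positive measure $\mu$ agrees with $\omega_{0}$ on $(a,2)$,
then $G_{\mu}-G_{\omega_{0}}$ is analytic across that interval. The
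continuation of $G_{\mu}$ across $(a,2)$, from either half-plane into
the other, is therefore
\begin{equation}
U(z)=z-2G_{\omega_{0}}(z)+G_{\mu}(z).
\label{U}
\end{equation}
The method of proving infinite divisibility by inverting such a continuation
comes from \cite{BBLS,AH}.

\begin{lem}\label{truncated}
The image $\mu$ of $\omega_{0}$ under the map $t\mapsto\max\{t,a_{*}\}$
is $\boxplus$-infinitely divisible.
\end{lem}

\begin{proof}
Write $a=a_{*}$ and $M=D_{\omega_{0}}(a)$, and choose $x_{*}>2$ with
$\Xi_{a}(x_{*})\leq0$. The function (\ref{U}) satisfies
$\Im U(z)=\Xi_{a}(z)\Im z$. With $\zeta=1/(z-a)$,
\[
|z-a|^{2}\,\Xi_{a}(z)=\frac{1}{|\zeta|^{2}}
+\int\frac{1+1_{\{t\leq a\}}}{|1-(t-a)\zeta|^{2}}\,d\omega_{0}(t)-M.
\]
On the circle with diameter $[a,x_{*}]$ the real part of $\zeta$ is
constant, so the right side is largest at $z=x_{*}$. Hence $\Im U\geq0$
on the lower half of this circle.

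Let $\Delta$ be the union of $\C^{+}$, the interval $(a,2)$, and the
open lower half-disk bounded by that circle. Let $g$ be the continuation
of $G_{\mu}$ from $\C^{+}$ to $\Delta$. It is bounded outside every
neighborhood of $a$, while
\[
g(z)=\frac{M}{z-a}+O\bigl(\bigl|\log|z-a|\bigr|\bigr),\qquad z\to a.
\]
Its cluster values at infinity and at the real boundary points other
than $a$ are real. Thus no boundary cluster value of $g$ lies in $\C^{-}$.
It follows that $g$ takes each value in $\C^{-}$ the same finite number
of times, counting multiplicity. For small $\varepsilon>0$, all solutions
of $g(z)=1/(i\varepsilon)$ lie in the disk
$|z-a-iM\varepsilon|<M\varepsilon/2$, where Rouch\'{e}'s theorem gives
exactly one. The number in question is therefore one.

So $H(w)=g^{-1}(1/w)$ is analytic on $\C^{+}$, and it continues
$F_{\mu}^{-1}$. If $H(w)\in\C^{+}$, then $w=F_{\mu}(H(w))$, and so
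$\Im H(w)\leq\Im w$. Otherwise this inequality is obvious. Thus $\phi_{\mu}$
continues to $\C^{+}$ with nonpositive imaginary part.
\end{proof}

\begin{lem}\label{identify}
A limit function $D$ which equals $D_{\omega_{0}}$ on a nonempty open
interval $J\subset(-a_{*},a_{*})$ equals $D_{\omega_{0}}$ everywhere.
\end{lem}

\begin{proof}
Write $D=\alpha+\lambda D_{\eta}$ as in Lemma \ref{vague}, and put
$\mu=\lambda\eta$. The function $F_{\eta}$ has at most one zero. After
shrinking $J$ and reflecting in the origin if necessary, we may assume
that there is no zero in $J$ or to its right. Let $a$ be the zero if
it exists and exceeds $-2$, and let $a=-2$ otherwise. On $(a,2)$, the
density of $\mu$ is continuous, and it is analytic where positive. It
agrees with $f_{0}$ on $J$, and hence on all of $(a,2)$. So
$D=D_{\omega_{0}}$ on $(a,\infty)$, and we are done if $a=-2$.

Suppose that $-2<a<a_{*}$ and $F_{\eta}(a)=0$. Since
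$\mu((-\infty,a])\leq D_{\omega_{0}}(a)$, the function (\ref{U}) satisfies
\[
\Im U(z)\geq\Xi_{a}(z)\Im z,\qquad z\in\C^{+},\ \Re z>a.
\]
As $a<a_{*}$, the function $\Xi_{a}$ is positive on a neighborhood of
$(a,\infty)$. It is also positive for $|z-a|\geq1$. Thus $\Im U>0$ on
a connected open subset of $\C^{+}$ which borders on $(a,2)$ and contains
the ray $z=3+iy$, $y>0$. The identity $H_{\eta}(\lambda/G_{\mu}(z))=z$
holds in $\C^{-}$, and it continues to $H_{\eta}(\lambda/U(z))=z$ on
this set. Along the ray $U(z)/z\to1$, so $\lambda/U(z)\to0$ nontangentially,
while $H_{\eta}(\lambda/U(z))\to\infty$. But $I_{\eta}(0)\leq1$, so by
dominated convergence $H_{\eta}$ has a finite nontangential limit at
$0$. This is a contradiction.
\end{proof}

\begin{thm}\label{intervals}
For an open interval $J\subset\R$, bounded or not, the following are
equivalent:
\begin{enumerate}
\item some finite subset of $J$ $\boxplus$-determines $\omega_{0}$;
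\item $J$ $\boxplus$-determines $\omega_{0}$;
\item $J$ meets $(-a_{*},a_{*})$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (1) implies (2). The law in Lemma \ref{truncated} and its reflection
show that (2) implies (3). Assume that (3) holds and (1) fails. Let
$x_{1},x_{2},\dots$ be distinct points, dense in $J\cap(-a_{*},a_{*})$.
For $n\geq4$, there is a limit function $D_{n}$ satisfying (\ref{helly})
with $\nu=\omega_{0}$ and $E=\{x_{1},\dots,x_{n}\}$. It is not constant, so
\[
D_{n}=\alpha_{n}+(1-\alpha_{n}-\beta_{n})D_{\eta_{n}},\qquad
\eta_{n}=\nu_{\boxplus}^{\gamma_{n},\sigma_{n}}.
\]
By Lemma \ref{identify}, the only cluster point of $D_{n}$ is
$D_{\omega_{0}}$. Hence $\alpha_{n},\beta_{n},\gamma_{n}\to0$, and
$\sigma_{n}\to\delta_{0}$ weakly. Set
\[
A_{n}=\sigma_{n}(\R)-1,\quad B_{n}=\int\frac{t\,d\sigma_{n}(t)}{1+t^{2}},\quad
e_{n}=\alpha_{n}+\beta_{n}+\int\frac{t^{2}\,d\sigma_{n}(t)}{1+t^{2}},
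\]
and $\varepsilon_{n}=|\gamma_{n}|+|A_{n}|+|B_{n}|+e_{n}$. Then
$0<\varepsilon_{n}\to0$. For a bounded smooth function $h$, Taylor's
formula gives
\begin{equation}
\int h\,d(\sigma_{n}-\delta_{0})=h(0)A_{n}+h'(0)B_{n}+O(e_{n}).
\label{taylor}
\end{equation}
In particular, $\phi_{\eta_{n}}-\phi_{\omega_{0}}=O(\varepsilon_{n})$
locally uniformly on $\C^{+}$.

For $j\leq4$, write $x_{j}=2\cos\theta_{j}$ with $0<\theta_{j}<\pi$.
Then $F_{\omega_{0}}(x_{j})=w_{j}=e^{i\theta_{j}}$, and
$\pi(1-D_{\omega_{0}}(x_{j}))=\theta_{j}-\frac{1}{2}\sin2\theta_{j}$.
By Lemma \ref{linear}, $D_{n}$ is continuous at $x_{j}$ for large $n$,
so that $D_{n}(x_{j})=D_{\omega_{0}}(x_{j})$. The same lemma and (\ref{psi})
turn this equation into
\begin{multline}
\pi\beta_{n}-(\alpha_{n}+\beta_{n})\left(\theta_{j}-\tfrac{1}{2}\sin2\theta_{j}\right)
+\gamma_{n}\sin\theta_{j}\\
+\int k(w_{j},t)\,d(\sigma_{n}-\delta_{0})(t)=O(\varepsilon_{n}^{2}).
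\label{system}
\end{multline}
Partial fractions in the variable $r+1/r$ provide real numbers $\ell_{j}$
such that
\[
\sum_{j=1}^{4}\frac{\ell_{j}\sin\theta_{j}}{1-x_{j}r+r^{2}}
=\frac{r^{3}}{\prod_{j=1}^{4}(1-x_{j}r+r^{2})}.
\]
Expansion at $r=0$ shows that $\sum_{j}\ell_{j}\sin l\theta_{j}=0$ for
$l=1,2,3$. Integration gives
\[
K(t):=\sum_{j=1}^{4}\ell_{j}[\arg(w_{j}-t)-\theta_{j}]
=\int_{0}^{t}\frac{r^{3}\,dr}{\prod_{j}(1-x_{j}r+r^{2})}
\geq\frac{ct^{4}}{(1+t^{2})^{2}}
\]
for some $c>0$. In particular, $K(+\infty)=\sum\ell_{j}(\pi-\theta_{j})$
and $K(-\infty)=-\sum\ell_{j}\theta_{j}$ are at least $c$. Multiplying
(\ref{system}) by $\ell_{j}$ and adding, we obtain
\[
ce_{n}\leq\beta_{n}K(+\infty)+\alpha_{n}K(-\infty)
+\int\frac{1+t^{2}}{t^{2}}K(t)\,d\sigma_{n}(t)=O(\varepsilon_{n}^{2}).
\]
In view of (\ref{taylor}), the relations (\ref{system}) now reduce to
\[
(\gamma_{n}+B_{n})\sin\theta_{j}+\tfrac{1}{2}A_{n}\sin2\theta_{j}
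+\tfrac{1}{3}B_{n}\sin3\theta_{j}=O(\varepsilon_{n}^{2}).
\]
This system has rank three, because $\sin l\theta/\sin\theta$ is a polynomial
of degree $l-1$ in $\cos\theta$. We conclude that
$\varepsilon_{n}=O(\varepsilon_{n}^{2})$, which is impossible.
\end{proof}

We finish by showing that no finite test exists on the classical side
of the central limit theorem.

\begin{prop}\label{classical}
Let $\Phi$ be the standard normal distribution function. For any distinct
real numbers $x_{1},\dots,x_{N}$, there is a $*$-infinitely divisible
law $\mu$, which is not normal, such that $D_{\mu}(x_{j})=\Phi(x_{j})$
for all $j$. Thus no finite set $*$-determines the normal law.
\end{prop}

\begin{proof}
Let $W_{n}$ be the difference of two independent Poisson variables of
mean $n/2$, and put $\psi(y)=\lfloor y\rfloor-y+\frac{1}{2}$. Esseen's
expansion for lattice distributions \cite[\S43]{GK} gives, uniformly
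in $x$,
\begin{equation}
\mathbb{P}(W_{n}\leq x\sqrt{n})
=\Phi(x)+n^{-1/2}\Phi'(x)\psi(x\sqrt{n})+o(n^{-1/2}).
\label{esseen}
\end{equation}
For $i\neq j$, the sequence $(x_{i}-x_{j})\sqrt{n}$ is uniformly distributed
modulo one. We may therefore restrict $n$ to a subsequence along which
the numbers $x_{j}\sqrt{n}$ converge to distinct points
$\xi_{j}\in\R/\mathbb{Z}$.

Given $r\in\C^{2N}$ and $L>2\sum|r_{l}|$, let $Y_{r}=Y'+Y''-Y'''$, where
the three terms and $W_{n}$ are independent. Here $Y'$ is standard normal,
$Y''$ is compound Poisson with L\'{e}vy density
$L+2\Re\sum_{l}r_{l}e^{2\pi ily}$ on $[0,1]$, and $Y'''$ is Poisson with
the same mean as $Y''$. Put $r_{l}=0$ for $l>2N$. For all $l\geq1$ we
have $\mathbb{E}e^{-2\pi ilY_{r}}=\exp(r_{l}-L-2\pi^{2}l^{2})$. The Fourier
series of $\psi$ then gives $\mathbb{E}\psi(\xi_{j}-Y_{r})=e^{-L}T_{j}(r)$,
where
\[
T_{j}(r)=\sum_{l=1}^{\infty}\frac{e^{-2\pi^{2}l^{2}}}{\pi l}\,
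\Im\left(e^{r_{l}}e^{2\pi il\xi_{j}}\right).
\]
The map $T=(T_{j})_{j}$ is real affine in the variables $z_{l}=e^{r_{l}}$,
$l\leq2N$. By the Vandermonde determinant, it maps onto $\R^{N}$ when
either the first $N$ or the last $N$ of these variables range over $\C$
and the others are fixed. Its zero set is thus a nonempty affine space
on which no $z_{l}$ vanishes identically. This space contains a point
with all $z_{l}\neq0$. So there is $r^{0}$ with $T(r^{0})=0$, and the
derivative of $T$ at $r^{0}$ is onto.

Fix $L>2\sum|r_{l}^{0}|$. For $r$ near $r^{0}$, the variables $Y_{r}$
have mean zero and bounded variances. By (\ref{esseen}),
\[
\frac{e^{L}\sqrt{n}}{\Phi'(x_{j})}
\left[\mathbb{P}(W_{n}+Y_{r}\leq x_{j}\sqrt{n})-\Phi(x_{j})\right]
\longrightarrow T_{j}(r)
\]
uniformly for such $r$. The left sides are continuous in $r$, so for
large $n$ they have a common zero. For this $r$, the law of
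$(W_{n}+Y_{r})/\sqrt{n}$ has the required properties.
\end{proof}

\end{document}
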